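\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\hp}{\hat\partial}
\newcommand{\bx}{\bar x}
\newcommand{\bg}{\bar g}
\newcommand{\ip}[1]{\langle #1\rangle}
\theoremstyle{plain}
\newtheorem{asump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

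\begin{document}
\title{Fast tracks and partial smoothness without prox-regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast tracks and partial smoothness are known to be essentially equivalent for convex functions and for prox-regular functions. We determine how they are related for an arbitrary lower semicontinuous function. For $k\ge2$, a function has a $\C^k$ fast track exactly when its proximal hull is $\C^k$-partly smooth, and exactly when its proximal mapping is $\C^{k-1}$ of constant rank. For the function itself and every $k\ge1$, we identify the condition that separates the two notions, and show that they agree outside a meagre subset of the manifold. For semialgebraic functions we characterize fast tracks by sharpness at one point and a one-sided Whitney condition. This characterization holds in an o-minimal structure if and only if the structure is polynomially bounded.
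\end{abstract}
\textbf{Keywords} UV-decomposition, U-Lagrangian, fast track, partial smoothness, proximal hull, Whitney condition

\section{Introduction}
A nonsmooth function often varies smoothly along a manifold and has a kink across it. This behavior has been formalized in two ways. The first starts from the U-Lagrangian \cite{LOS}, which is obtained by tilting the function and minimizing over the directions of the kink. A \emph{fast track} \cite{MS} is a smooth family of minimizers shared by the different tilts. The second is \emph{partial smoothness} \cite{Lewis}, which asks that the subdifferential span the normal space and vary continuously along the manifold. Hare \cite{Hare} proved that the two notions agree for convex functions. Liu, Eberhard and Luo \cite{LEL} localized the U-Lagrangian and extended the comparison to prox-regular functions. Their main theorem, Theorem~7 of \cite{LEL}, derives partial smoothness from a fast track under five assumptions, two of which concern prox-regularity and its constants.

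Related work also stays within the prox-regular class. In that class, nondegenerate partial smoothness is equivalent to identifiability of the manifold \cite{HL,DL}. It is also tied to linear growth away from the manifold; see \cite[Appendix D]{DDC} and, for $\C^1$ manifolds, the recent result \cite[Theorem 3.6]{WLX}. Eberhard, Luo and Liu \cite{ELL} construct smooth manifolds at tilt-stable minimizers of prox-regular functions by passing to the convex hull. Lewis and Liang \cite{LL} characterize a given $\C^2$ manifold as identifiable through a constant rank condition on the graph of the subdifferential. That condition again implies prox-regularity.

In this paper we compare the two notions without prox-regularity. They then differ from each other, and both differ from identifiability, even for Lipschitz semialgebraic functions (Example~\ref{ex:1}). We show in Theorem~\ref{th:exact} that a fast track is precisely partial smoothness together with a subgradient inequality at points of the manifold. It follows that three of the five assumptions in \cite[Theorem 7]{LEL} can be deleted, while the other two are necessary (Corollary~\ref{cor:lewis}). Outside a meagre subset of the manifold, the two notions agree with no additional hypothesis (Theorem~\ref{th:generic}).

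Our main result, Theorem~\ref{th:hull}, restores the equivalence at every point. For $k\ge2$, a lower semicontinuous function has a $\C^k$ fast track if and only if its proximal hull is $\C^k$-partly smooth, and if and only if its proximal mapping is $\C^{k-1}$ of constant rank. The last condition presupposes neither a manifold nor any smoothness of the function. The theorem also contains a converse to the result of Mifflin and Sagastiz\'abal \cite{MS} that proximal points lie on the fast track. Finally, for functions definable in a polynomially bounded o-minimal structure, Theorem~\ref{th:tame} characterizes fast tracks by first-order conditions. On a Whitney stratum, sharpness at a single point then implies partial smoothness, the fast track property and prox-regularity itself.

We follow the terminology of \cite{RW}. The regular and limiting subdifferentials are $\hp f$ and $\partial f$, the convex conjugate is $f^*$, and the Euclidean norm is $|\cdot|$. Closed balls in $\R^n$ and in a subspace $E$ are written $B(x,r)$ and $B_E(x,r)$, and $x_E=P_E(x)$ is the orthogonal projection of $x$ onto $E$. The order of smoothness $k$ belongs to $\{1,2,\dots,\infty\}$. Numbered statements of \cite{LEL} are those of the arXiv preprint.

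\section{Preliminaries}
The following assumption is in force throughout.

\begin{asump}\label{as:1}
The function $f\colon\R^n\to\R\cup\{+\infty\}$ is l.s.c., it is finite at $\bx$, and $\bg\in\hp f(\bx)$.
\end{asump}

The UV-decomposition at $\bx$ is given by $\V=\spn(\hp f(\bx)-\bg)$ and $\U=\V^\perp$. We abbreviate $P_\V(g)$ to $g_v$.

\begin{definition}\label{def:ps}
A set $\M\ni\bx$ is \emph{$\C^k$-admissible} if, around $\bx$, it is a $\C^k$ manifold on which $f$ is finite and of class $\C^k$. Relative to such a set, we say that at $\bx$ the function $f$ is

(i) \emph{sharp for $\bg$} if $N_\M(\bx)=\V$ and $\bg\in\ri\hp f(\bx)$;

(ii) \emph{$\C^k$-partly smooth for $\bg$} if it is sharp for $\bg$ and every $g\in\hp f(\bx)$ near $\bg$ belongs to $\liminf_{x\to\bx,\,x\in\M}\hp f(x)$;

(iii) \emph{$\C^k$-partly smooth in the sense of Lewis} if it is subdifferentially regular and has a subgradient at all points of $\M$ near $\bx$, $N_\M(\bx)=\V$, and $\partial f$ is continuous at $\bx$ relative to $\M$.
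\end{definition}

Property (iii) is the one used in \cite{Lewis,Hare,LEL}. It implies (ii) for every $\bg\in\ri\partial f(\bx)$. Property (ii) is the localized version of \cite{DL}, written with regular subgradients, with nondegeneracy included and prox-regularity left out.

Let $\M$ be $\C^k$-admissible, and put $T=T_\M(\bx)$ and $N=N_\M(\bx)$. Near $\bx$ the set $\M$ consists of the points
\[
\chi(u)=\bx+u+v(u),\qquad u\in T\text{ small},
\]
where $v$ is a $\C^k$ map into $N$ with $v(0)=0$ and $\nabla v(0)=0$. Set $\ell=f\circ\chi$. For small $u\in T$ and for $w,y\in N$, define
\begin{align*}
\Phi(u,w)&=f(\chi(u)+w)-\ell(u)-\ip{\bg,w},\\
\Gamma(u,y)&=\nabla\ell(u)+(\bg_N+y)-\nabla v(u)^\top(\bg_N+y),\\
C(u)&=\{y\in N\colon(0,y)\in\hp\Phi(u,0)\}.
\end{align*}
The function $\Phi$ is l.s.c., the map $\Gamma$ is of class $\C^{k-1}$, and each $C(u)$ is convex. Note that the $N$-component of $\Gamma(u,y)-\bg$ is $y$.

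\begin{lemma}\label{lem:coord}
Wherever $\Phi$ is finite,
\[
\hp f(\chi(u)+w)=\{\Gamma(u,y)+s\colon(s,y)\in\hp\Phi(u,w)\}.
\]
Moreover, $\hp f(\chi(u))=\Gamma(u,C(u))$ and $\Gamma(0,y)=\bg+y$. In particular $\V=\spn C(0)\subset N$.
\end{lemma}
\begin{proof}
The map $(u,w)\mapsto\chi(u)+w$ is a $\C^1$ diffeomorphism onto its image. Hence $\hp\Phi(u,w)$ consists of the pairs
\[
(s,y)=\bigl(g_T+\nabla v(u)^\top g_N-\nabla\ell(u),\ g_N-\bg_N\bigr),\qquad g\in\hp f(\chi(u)+w).
\]
Solving for $g$ gives the first formula. Since $\Phi(\cdot,0)\equiv0$, we have $s=0$ whenever $w=0$, which gives the second. Taking $u=w=0$ and $g=\bg$ shows that $\nabla\ell(0)=\bg_T$, so $\Gamma(0,y)=\bg+y$.
\end{proof}

\begin{lemma}\label{lem:ps}
Relative to a $\C^k$-admissible set $\M$, the function $f$ is

(i) sharp for $\bg$ if and only if $C(0)$ is a neighborhood of $0$ in $N$;

(ii) $\C^k$-partly smooth for $\bg$ if and only if there is $\delta>0$ with $B_N(0,\delta)\subset C(u)$ for all small $u$.
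\end{lemma}
\begin{proof}
Part (i) follows from $\hp f(\bx)=\bg+C(0)$. The condition in (ii) is sufficient because $\Gamma(u,y)\to\bg+y$ as $u\to0$. For necessity, take a small simplex in $N$ with vertices $y_0,\dots,y_p$ and with $0$ in its interior. Partial smoothness and Lemma~\ref{lem:coord} give $\dist(y_i,C(u))\to0$ as $u\to0$. All simplices with vertices sufficiently close to the $y_i$ contain a fixed ball about $0$, and $C(u)$ is convex.
\end{proof}

\section{U-Lagrangian}
Following \cite{LEL}, for $\epsilon>0$, $u\in\U$ and $g_v\in\V$ we set
\[
L_\epsilon(u;g_v)=\inf_{v\in B_\V(0,\epsilon)}\{f(\bx+u+v)-\ip{g_v,v}\},
\]
and we let $W_\epsilon(u;g_v)$ be the set of minimizers.

\begin{definition}\label{def:ft}
A set $\M$ is a \emph{$\C^k$ fast track} at $\bx$ for $\bg$ if there are $\epsilon,\delta>0$ and a $\C^k$ map $v\colon\{u\in\U\colon|u|<\delta\}\to\V$ with $v(0)=0$, such that $\M$ agrees near $\bx$ with $\{\bx+u+v(u)\colon|u|<\delta\}$ and

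(i) $v(u)\in W_\epsilon(u;g_v)$ whenever $|u|<\delta$ and $g_v\in B_\V(\bg_v,\delta)$;

(ii) $L_\epsilon(\cdot;\bg_v)$ is finite and of class $\C^k$ for $|u|<\delta$.
\end{definition}

This definition is local in the subgradient, as is Definition~\ref{def:ps}(ii). In \cite{LEL} one fixes $\epsilon$ and uses instead the set
\[
D_\epsilon=\{g\colon g+w\in\partial f(\bx)\text{ for all }w\in\V\text{ with }|w|<\epsilon\}.
\]
Condition (i) is then required for all $g\in D_\epsilon$, and (ii) for some $\bg\in D_\epsilon$. We call this variant an \emph{$\epsilon$-fast track} and treat it in Corollary~\ref{cor:lewis}. The normalization $v(0)=0$ is automatic under the assumptions of \cite{LEL}, by Theorem~2(i) there. We do not need $\bx$ to be a local minimizer.

\begin{proposition}\label{pr:growth}
A set $\M$ is a $\C^k$ fast track for $\bg$ if and only if it is $\C^k$-admissible and, for some $\delta>0$,
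\begin{equation}\label{eq:growth}
\Phi(u,w)\ge\delta|w|\quad\text{for all }(u,w)\text{ near }(0,0).
\end{equation}
In that case $T=\U$, $N=\V$, and $f$ is $\C^k$-partly smooth for $\bg$ relative to $\M$.
\end{proposition}
\begin{proof}
Let $\M$ be a $\C^k$ fast track. It is a $\C^k$ manifold of codimension $\dim\V$. It is admissible because
\[
f(\bx+u+v(u))=L_\epsilon(u;\bg_v)+\ip{\bg_v,v(u)}.
\]
Lemma~\ref{lem:coord} gives $\V\subset N$, so $\V=N$ by dimension. Thus the map $v$ of Definition~\ref{def:ft} is the one defining $\chi$. For small $(u,w)$ we have $|v(u)+w|\le\epsilon$. If $w\ne0$, condition (i) with $g_v=\bg_v+\delta w/|w|$ gives \eqref{eq:growth}.

Conversely, \eqref{eq:growth} implies $B_N(0,\delta)\subset C(u)$ for small $u$. By Lemma~\ref{lem:ps}, $f$ is partly smooth for $\bg$, and in particular $N=\V$. Choose $\epsilon$ so that \eqref{eq:growth} holds for $|u|,|w|\le2\epsilon$, and take $u$ so small that $|u|,|v(u)|\le\epsilon$. For $v'\in B_\V(0,\epsilon)$ and $g_v\in B_\V(\bg_v,\delta)$, put $w=v'-v(u)$. Then
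\[
\bigl[f(\bx+u+v')-\ip{g_v,v'}\bigr]-\bigl[\ell(u)-\ip{g_v,v(u)}\bigr]=\Phi(u,w)-\ip{g_v-\bg_v,w}\ge0 .
\]
Hence $v(u)\in W_\epsilon(u;g_v)$, and $L_\epsilon(u;g_v)=\ell(u)-\ip{g_v,v(u)}$ is of class $\C^k$ in $u$.
\end{proof}

\begin{remark}
Replacing $f$ by $f+\psi$ and $\bg$ by $\bg+\nabla\psi(\bx)$, with $\psi$ of class $\C^k$, changes $\Phi$ by $o(|w|)$ as $(u,w)\to0$. This operation therefore preserves fast tracks. It also preserves partial smoothness, because $\hp(f+\psi)=\hp f+\nabla\psi$. Translations and multiplication by a positive constant preserve both notions as well.
\end{remark}

\section{Fast track}
We now isolate the part of prox-regularity that a fast track encodes.

\begin{definition}
Let $\M$ be admissible. We call $f$ \emph{subsmooth along $\M$} for $\bg$ if there is $\gamma>0$ such that, for each $\eta>0$, some neighborhood $O$ of $\bx$ satisfies
\begin{equation}\label{eq:sub}
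f(x')\ge f(x)+\ip{g,x'-x}-\eta|x'-x|
\end{equation}
for all $x\in\M\cap O$, $x'\in O$ and $g\in\hp f(x)\cap B(\bg,\gamma)$. We call $f$ \emph{prox-regular along $\M$} for $\bg$ if the same inequality holds, for some $\gamma$, $O$ and $\rho\ge0$, with $\frac\rho2|x'-x|^2$ in place of $\eta|x'-x|$.
\end{definition}

Prox-regularity at $\bx$ for $\bg$ implies both properties. Neither property involves subgradients at points outside $\M$.

\begin{theorem}\label{th:exact}
The following are equivalent:

(a) $\M$ is a $\C^k$ fast track for $\bg$;

(b) $f$ is $\C^k$-partly smooth for $\bg$ relative to $\M$, and subsmooth along $\M$ for $\bg$.

\noindent If $k\ge2$, they are also equivalent to:

(c) $f$ is $\C^k$-partly smooth for $\bg$ relative to $\M$, and prox-regular along $\M$ for $\bg$.
\end{theorem}
\begin{proof}
Suppose (a) holds. Proposition~\ref{pr:growth} gives partial smoothness and \eqref{eq:growth}. For $y\in B_N(0,\delta)$, define a $\C^k$ function near $\bx$ by
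\[
F_y(\chi(u)+w)=\ell(u)+\ip{\bg+y,w}.
\]
On a ball about $\bx$ that does not depend on $y$, we have $F_y\le f$, with equality on $\M$. Also $\nabla F_y(\chi(u))=\Gamma(u,y)$. Now let $x=\chi(u)$ and $g\in\hp f(x)\cap B(\bg,\delta)$. By Lemma~\ref{lem:coord}, $g=\Gamma(u,y)$ with $|y|\le\delta$. Hence
\[
f(x')-f(x)-\ip{g,x'-x}\ge F_y(x')-F_y(x)-\ip{\nabla F_y(x),x'-x}.
\]
The gradient $\nabla F_y(x)$ is jointly continuous in $(x,y)$, and so is the Hessian when $k\ge2$. Taylor's formula gives (b), and gives (c) when $k\ge2$.

Clearly (c) implies (b). Suppose (b) holds, and take $\delta\le\gamma/2$ as in Lemma~\ref{lem:ps}(ii). For small $u$ and all $y\in B_N(0,\delta)$, the vector $\Gamma(u,y)$ belongs to $\hp f(\chi(u))\cap B(\bg,\gamma)$. For small $w\ne0$, apply \eqref{eq:sub} with
\[
x=\chi(u),\quad x'=x+w,\quad g=\Gamma(u,\delta w/|w|),\quad\eta=\delta/2 .
\]
This gives $\Phi(u,w)\ge\delta|w|/2$, and Proposition~\ref{pr:growth} yields (a).
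\end{proof}

The last step is the usual derivation of linear growth from prox-regularity; compare \cite[Theorem 3.6]{WLX}. The theorem shows that what this derivation uses is also necessary. We next pass to the definition of Lewis.

\begin{corollary}\label{cor:lewis}
Suppose that $f$ is subdifferentially regular at the points of $\M$ near $\bx$.

(i) $\M$ is a $\C^k$ fast track for every $g\in\ri\partial f(\bx)$ if and only if $f$ is $\C^k$-partly smooth in the sense of Lewis relative to $\M$ and is subsmooth along $\M$ for every such $g$.

(ii) If $\M$ is a $\C^k$ $\epsilon$-fast track, then $f$ is $\C^k$-partly smooth in the sense of Lewis relative to $\M$ if and only if
\begin{equation}\label{eq:A6}
P_\V\bigl(\partial f(\bx)\setminus D_\epsilon\bigr)\subset\liminf_{x\to\bx,\,x\in\M}P_\V(\partial f(x)).
\end{equation}
\end{corollary}
\begin{proof}
If $\M$ is admissible, then $f|_\M$ is continuous, so $\partial f$ is outer semicontinuous at $\bx$ relative to $\M$. Inner semicontinuity at $\bx$ forces $\partial f(x)\ne\emptyset$ for nearby $x\in\M$. Thus, once $\M$ is admissible and $N=\V$, only inner semicontinuity is at issue.

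(i) The ``if'' part follows from Theorem~\ref{th:exact}. For the converse, the same theorem gives subsmoothness and $N=\V$. It also shows that the closed set $\liminf_{x\to\bx,\,x\in\M}\partial f(x)$ contains $\ri\partial f(\bx)$. Hence this set contains $\partial f(\bx)$.

(ii) As in the proof of Proposition~\ref{pr:growth}, $\M$ is $\C^k$-admissible and $N=\V$. For $g\in D_\epsilon$, the inclusion $v(u)\in W_\epsilon(u;g_v)$ gives $\Phi(u,w)\ge\ip{g_v-\bg_v,w}$ near $(0,0)$. So $g_v-\bg_v\in C(u)$ for all small $u$. Since $P_\V(\partial f(\chi(u)))=\bg_v+C(u)$, condition \eqref{eq:A6} is therefore equivalent to $C(0)\subset\liminf_{u\to0}C(u)$. By Lemma~\ref{lem:coord} and the continuity of $\Gamma$, this is the required inner semicontinuity.
\end{proof}

Theorem~7 of \cite{LEL} is the ``if'' part of (ii) under Assumptions 1, 2, 5, 6 and 7 of that paper. Assumption~6 is \eqref{eq:A6}, and Assumption~7, regularity along $\M$, is part of the conclusion. These two are thus necessary, and the other three are not needed.

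\begin{example}\label{ex:1}
Let $\beta$ be the $\C^1$ function with $\beta=0$ on $]-\infty,0]$, $\beta'(t)=\min\{2t,2,8-2t\}$ on $[0,4]$, and $\beta=6$ on $[4,\infty[$. Note that $\beta(3)=5$. For $j\in\{2,4\}$, define a semialgebraic function on $\R^2$ by
\[
f_j(u,v)=|v|+7u^2-u^j\beta(t),\qquad t=\frac{|v|-u^2}{u^j},
\]
where the last term is $0$ when $u=0$. Let $\bx=0$ and $\M=\{v=0\}$. For $|u|\le1$ we have $f_j\ge|v|+u^2$, so $\bx$ is a strict local minimizer. The function $f_j$ is continuous, and it is $\C^1$ off $\M$, with
\begin{align*}
\partial_vf_j&=\sign(v)(1-\beta'(t))\in[-1,1],\\
\partial_uf_j&=14u-ju^{j-1}\beta(t)+\beta'(t)(2u+ju^{j-1}t)=O(|u|).
\end{align*}
Moreover $f_j=|v|+O(u^2)$, and $f_j=|v|+7u^2$ where $|v|\le u^2$. It follows that $f_j$ is locally Lipschitz and that $\hp f_j(u,0)=\partial f_j(u,0)=\{14u\}\times[-1,1]$. Both functions are therefore $\C^\infty$-partly smooth in the sense of Lewis.

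For $u\ne0$ we have $f_2(u,\pm4u^2)=6u^2<f_2(u,0)$. So $0\notin W_\epsilon(u;g_v)$ for any $\epsilon$, any $g_v$ and all small $u\ne0$. Thus $\M$ contains no fast track of $f_2$, in either sense. Lewis gave an example of a similar kind in \cite[Section 7]{Lewis}. In particular, the implication from partial smoothness to a fast track, which \cite[Theorem 5]{LEL} states without prox-regularity, does need an additional hypothesis.

On the other hand, $f_4(u,v)-f_4(u,0)\ge(1-6u^2)|v|$. So $\M$ is a $\C^\infty$ fast track of $f_4$ for every $\bg\in\{0\}\times\,]-1,1[$. Yet at the point $(u,u^2+tu^4)$, with $u\neq0$ and $0<t<1$, the gradient is $(O(|u|),1-2t)$ and $\partial_v^2f_4=-2u^{-4}$. Hence $f_4$ is not prox-regular at $\bx$ for any subgradient, and subgradients taken off $\M$ accumulate at every element of $\partial f_4(\bx)$.
\end{example}

The failure exhibited by $f_2$ can only occur at exceptional points of the manifold. The proof uses the Baire category argument familiar from Choquet's theorem on contingents and paratingents \cite{Choquet}.

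\begin{theorem}\label{th:generic}
Let $\M$ be a $\C^k$ manifold on which $f$ is finite and of class $\C^k$. There is a meagre subset $Z$ of $\M$ such that, for all $\bx\in\M\setminus Z$ and $\bg\in\hp f(\bx)$, the following are equivalent:

(a) $f$ is sharp at $\bx$ for $\bg$ relative to $\M$;

(b) $f$ is $\C^k$-partly smooth at $\bx$ for $\bg$ relative to $\M$;

(c) $\M$ is a $\C^k$ fast track at $\bx$ for $\bg$.
\end{theorem}
\begin{proof}
For $g\in\mathbb{Q}^n$ and rational $\eta,r>0$, let $E(g,\eta,r)$ be the set of $x\in\M$ such that \eqref{eq:sub} holds whenever $|x'-x|<r$. Since $f|_\M$ is continuous, this set is closed in $\M$. Let $Z$ be the union of the boundaries in $\M$ of these countably many sets. Then $Z$ is meagre.

The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) always hold. Suppose (a) holds at $\bx\notin Z$. By Lemma~\ref{lem:ps}(i), there are $y_0,\dots,y_p\in C(0)$ and a rational $\delta>0$ with $\max_i\ip{y_i,w}\ge4\delta|w|$ for all $w\in N$. Choose $g_i\in\mathbb{Q}^n$ within $\delta$ of the regular subgradient $\bg+y_i$. For some rational $r>0$, the point $\bx$ lies in every $E(g_i,2\delta,r)$, and hence in the interior of each. For small $(u,w)$ it follows that
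\[
\Phi(u,w)\ge\max_i\ip{g_i-\bg,w}-2\delta|w|\ge\delta|w|.
\]
Proposition~\ref{pr:growth} gives (c).
\end{proof}

\section{Proximal hull}
For $\lambda>0$, the proximal mapping is
\[
\prox_\lambda f(z)=\argmin_x\Bigl\{f(x)+\frac1{2\lambda}|x-z|^2\Bigr\}.
\]
The \emph{proximal hull} $h_\lambda f$ is the supremum of all minorants of $f$ of the form $c-\frac1{2\lambda}|\cdot-z|^2$ \cite[Example 1.44]{RW}. Equivalently,
\begin{equation}\label{eq:hull}
\lambda h_\lambda f+\tfrac12|\cdot|^2=\bigl(\lambda f+\tfrac12|\cdot|^2\bigr)^{**}.
\end{equation}

\begin{asump}\label{as:2}
There is $\lambda_0>0$ such that
\[
f(x)\ge f(\bx)+\ip{\bg,x-\bx}-\frac1{2\lambda_0}|x-\bx|^2\quad\text{for all }x\in\R^n .
\]
\end{asump}

This assumption excludes no $\C^2$ fast track. If there is such a track, Theorem~\ref{th:exact}(c) gives the inequality near $\bx$. If $f$ has a quadratic minorant, the inequality extends to $\R^n$ after decreasing $\lambda_0$. A quadratic minorant can always be arranged by setting $f=+\infty$ outside a small closed ball about $\bx$, which does not affect fast tracks.

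We first treat a normalized situation.

\begin{proposition}\label{pr:tilt}
Let $k\ge2$. Let $\varphi$ be l.s.c., with $\varphi(0)=0$ and $\varphi\ge\frac\kappa2|\cdot|^2$ for some $\kappa>0$. Put $S(z)=\argmin\{\varphi-\ip{z,\cdot}\}$. The following are equivalent:

(i) $\varphi$ has a $\C^k$ fast track at $0$ for $0$;

(ii) some set that is $\C^k$-admissible for $\varphi$ at $0$ meets $S(z)$ for all $z$ near $0$;

(iii) near $0$, the map $S$ is single-valued, of class $\C^{k-1}$ and of constant rank;

(iv) near $0$, the function $\varphi^*$ is of class $\C^k$ and its Hessian has constant rank.

\noindent In that case $S=\nabla\varphi^*$ near $0$. If $\M$ is as in (i) or (ii), then $S$ maps every sufficiently small neighborhood of $0$ onto a neighborhood of $0$ in $\M$.
\end{proposition}
\begin{proof}
The function $\varphi^*$ is finite and convex, and $\emptyset\ne S(z)\subset\partial\varphi^*(z)$. For $x\in S(z)$ we have $\frac\kappa2|x|^2\le\varphi(x)\le\ip{z,x}$, so
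\begin{equation}\label{eq:small}
|x|\le2|z|/\kappa .
\end{equation}
If $S$ has a continuous selection $\sigma$ on an open set, then on that set
\[
\ip{\sigma(z),d}\le\varphi^*(z+d)-\varphi^*(z)\le\ip{\sigma(z+d),d}.
\]
Hence $\varphi^*$ is differentiable there and $S=\nabla\varphi^*=\sigma$. These observations show that (iii) and (iv) are equivalent. Below we use the notation of Section~2 for $\varphi$, with $\bx=\bg=0$.

\emph{(i)$\Rightarrow$(ii).} Let $z$ be small and $x\in S(z)$. By \eqref{eq:small}, $x=\chi(u)+w$ with $(u,w)$ small. Comparing $x$ with $\chi(u)$ and using \eqref{eq:growth}, we get
\[
0\ge\Phi(u,w)-\ip{z,w}\ge(\delta-|z|)|w|.
\]
So $w=0$, and $x$ lies on the fast track.

\emph{(ii)$\Rightarrow$(i) and (iii).} Since $\ell(0)=0$ and $\ell(u)\ge\frac\kappa2|u|^2$, the Hessian $\nabla^2\ell(0)$ is positive definite. The derivative of $\Gamma$ at $(0,0)$ is $(u,y)\mapsto\nabla^2\ell(0)u+y$, which is invertible. Therefore $\Gamma$ is a $\C^{k-1}$ diffeomorphism between neighborhoods of the origins.

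For small $z$, pick a point of $S(z)\cap\M$. By \eqref{eq:small} it equals $\chi(u)$ with $u$ small. As $z\in\hp\varphi(\chi(u))$, Lemma~\ref{lem:coord} gives $z=\Gamma(u,z_N)$, that is, $(u,z_N)=\Gamma^{-1}(z)$. Consequently
\begin{equation}\label{eq:SG}
\chi(u)\in S(\Gamma(u,y))\quad\text{for all small }(u,y).
\end{equation}
Comparing $\chi(u)$ with $\chi(u)+w$ gives $\Phi(u,w)\ge\ip{y,w}$. Maximizing over $y$ in a small ball gives \eqref{eq:growth}, so $\M$ is a fast track. Also, \eqref{eq:SG} provides a continuous selection of $S$. Thus $S(\Gamma(u,y))=\chi(u)$ for small $(u,y)$. This proves (iii) and the last assertion of the proposition.

\emph{(iii)$\Rightarrow$(ii).} We must construct the manifold and gain one derivative. The matrix $\nabla S(0)=\nabla^2\varphi^*(0)$ is symmetric. Let $T$ be its range and $N=T^\perp$ its kernel. The map $z\mapsto(S(z)_T,z_N)$ has an invertible derivative at $0$. Let $\zeta(u,y)$ be its $\C^{k-1}$ inverse, defined on a product of small open balls in $T\times N$. Then
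\[
S(\zeta(u,y))=u+v(u,y),\qquad v(u,y)\in N .
\]
The Jacobian of the right side has rank $\dim T+\operatorname{rank}\nabla_yv$, whereas that of the left side has rank $\dim T$. Hence $\nabla_yv=0$ and $v=v(u)$, with $v(0)=0$.

Consider the partial Legendre transform
\[
\Lambda(u,y)=\ip{\zeta(u,y)_T,u}-\varphi^*(\zeta(u,y)).
\]
It is of class $\C^1$, since $k\ge2$. From $\nabla\varphi^*(\zeta)=u+v(u)$ and $\zeta_N=y$, the chain rule gives
\[
\nabla_u\Lambda(u,y)=\zeta(u,y)_T,\qquad\nabla_y\Lambda(u,y)=-v(u).
\]
Both right sides are of class $\C^{k-1}$, so $\Lambda$ is of class $\C^k$. The second identity integrates to
\[
\ip{v(u),y}=\Lambda(u,0)-\Lambda(u,y).
\]
Letting $y$ run through a basis of $N$ made of small vectors shows that $v$ is of class $\C^k$. Finally, $u+v(u)\in S(\zeta(u,0))$ yields
\[
\varphi(u+v(u))=\ip{\zeta(u,0),u+v(u)}-\varphi^*(\zeta(u,0))=\Lambda(u,0).
\]
Thus $\{u+v(u)\}$ is $\C^k$-admissible, and it contains $S(z)$ for all small $z$.
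\end{proof}

\begin{theorem}\label{th:hull}
Suppose Assumption~\ref{as:2} holds. Let $k\ge2$, $\lambda\in\,]0,\lambda_0[$ and $\bar z=\bx+\lambda\bg$. The following are equivalent:

(a) $f$ has a $\C^k$ fast track at $\bx$ for $\bg$;

(b) $h_\lambda f$ is $\C^k$-partly smooth at $\bx$ for $\bg$ relative to some manifold;

(c) some set that is $\C^k$-admissible for $f$ meets $\prox_\lambda f(z)$ for all $z$ near $\bar z$;

(d) near $\bar z$, the map $\prox_\lambda f$ is single-valued, of class $\C^{k-1}$ and of constant rank.

\noindent In that case all the manifolds in (a), (b) and (c) agree near $\bx$ with the image under $\prox_\lambda f$ of any sufficiently small neighborhood of $\bar z$, and $f=h_\lambda f$ on this image. In particular, the fast track is locally unique.
\end{theorem}
\begin{proof}
Put
\[
\varphi(x)=\lambda\bigl[f(\bx+x)-f(\bx)-\ip{\bg,x}\bigr]+\tfrac12|x|^2 .
\]
It satisfies the hypotheses of Proposition~\ref{pr:tilt} with $\kappa=1-\lambda/\lambda_0$, and $\prox_\lambda f(\bar z+z)=\bx+S(z)$. By the remark after Proposition~\ref{pr:growth}, statements (a), (c) and (d) are statements (i), (ii) and (iii) for $\varphi$. Each is therefore equivalent to (iv).

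Now let $\psi=\varphi^{**}$. Since $\frac\kappa2|\cdot|^2\le\psi\le\varphi$, Proposition~\ref{pr:tilt} applies to $\psi$ as well. As $\psi^*=\varphi^*$, condition (iv) holds if and only if $\psi$ has a $\C^k$ fast track at $0$ for $0$. The convex function $\psi$ is subsmooth along every admissible set. By Theorem~\ref{th:exact}, its fast tracks are exactly the manifolds relative to which it is $\C^k$-partly smooth at $0$ for $0$. By \eqref{eq:hull},
\[
\psi(x)=\lambda\bigl[h_\lambda f(\bx+x)-f(\bx)-\ip{\bg,x}\bigr]+\tfrac12|x|^2,
\]
so partial smoothness of $\psi$ is equivalent to (b).

For both $\varphi$ and $\psi$, Proposition~\ref{pr:tilt} identifies the manifold near $0$ with the image of a small neighborhood of $0$ under $\nabla\varphi^*$. At $x=\nabla\varphi^*(z)$, both functions take the value $\ip{z,x}-\varphi^*(z)$. This proves the remaining assertions.
\end{proof}

\begin{remark}
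For convex functions, (a)$\Rightarrow$(c) goes back to \cite{MS}. Smoothness of the proximal mapping of a prox-regular, partly smooth function is due to \cite{DHM}. The gain of one derivative in (d)$\Rightarrow$(a) parallels the theorem of Poly and Raby \cite{PR} on the squared distance function; see also \cite{Salas}, where it is obtained by scalarizing the graph map. Jasper and Wang \cite{JW} observed that a Lipschitz proximal mapping need not come from a prox-regular function. The function $f_4$ of Example~\ref{ex:1} satisfies (a)--(d) with $k=\infty$ and is not prox-regular.
\end{remark}

One consequence is a test for tilt stability, known for prox-regular partly smooth functions \cite{LZ,Liu}. Recall that $\bx$ is a \emph{tilt-stable local minimizer} if, for some $r>0$, the map $z\mapsto\argmin_{B(\bx,r)}\{f-\ip{z,\cdot}\}$ is single-valued and Lipschitz near $0$ and takes the value $\bx$ at $0$.

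\begin{corollary}
Let $k\ge2$, and suppose that $f$ has a $\C^k$ fast track at $\bx$ for $0$. Then $\bx$ is a tilt-stable local minimizer if and only if $\nabla^2L_\epsilon(0;0)$ is positive definite.
\end{corollary}
\begin{proof}
Near $0$ we have $L_\epsilon(\cdot;0)=\ell$, and $\nabla\ell(0)=0$. Let $\varphi$ equal $f(\bx+\cdot)-f(\bx)$ on $B(0,r)$ and $+\infty$ elsewhere. If $\nabla^2\ell(0)$ is positive definite, then \eqref{eq:growth} gives $\varphi\ge\frac\kappa2|\cdot|^2$ for small $r,\kappa>0$. Proposition~\ref{pr:tilt}(iii) then gives tilt stability.

Conversely, suppose that $S$ is single-valued and Lipschitz near $0$ with constant $c>0$, and that $S(0)=0$. Then $\varphi\ge0$, so $\varphi^*(z)\le\ip{z,S(z)}\le c|z|^2$ for small $z$. Taking $z=x/(2c)$ in $\varphi(x)\ge\ip{z,x}-\varphi^*(z)$ gives $\varphi(x)\ge|x|^2/(4c)$ for small $x$. Hence $\nabla^2\ell(0)$ is positive definite.
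\end{proof}

\section{Whitney regularity}
We now characterize fast tracks of tame functions without assuming any continuity of the subdifferential along the manifold.

\begin{asump}\label{as:3}
The set $\M$ is $\C^k$-admissible, and $f$ and $\M$ are definable in a polynomially bounded o-minimal structure on the real field.
\end{asump}

Semialgebraic and globally subanalytic data are examples. We use three standard facts \cite{vdDM}. Sets described by first-order formulas in definable data are definable. A definable set-valued map with nonempty values has a definable selection. Finally, by polynomial boundedness, every definable $\omega\colon\,]0,1[\,\to\R$ satisfies $|\omega(\eta)|\le\eta^{-m}$ for some $m$ and all small $\eta$.

Define a retraction onto $\M$ by $\pi(\chi(u)+w)=\chi(u)$.

\begin{definition}
We say that $f$ satisfies the \emph{upper Whitney condition} for $\bg$ along $\M$ if, for some $\gamma>0$,
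\[
\limsup\frac{f(\pi(x))-f(x)-\ip{g,\pi(x)-x}}{|\pi(x)-x|}\le0,
\]
where the limit is taken as $(x,f(x))\to(\bx,f(\bx))$ with $x\notin\M$ and $g\in\hp f(x)\cap B(\bg,\gamma)$. The condition holds vacuously if no such sequence exists.
\end{definition}

This is a localized variant of the one-sided (b)-conditions of Davis, Drusvyatskiy and Jiang \cite{DDJ}. The inequality points in the direction opposite to that of prox-regularity. For $x=\chi(u)+w$ and $y=g_N-\bg_N$, the quotient equals
\begin{equation}\label{eq:quot}
\frac{\ip{y,w}-\Phi(u,w)}{|w|}.
\end{equation}

\begin{theorem}\label{th:tame}
Suppose Assumption~\ref{as:3} holds. Then $\M$ is a $\C^k$ fast track for $\bg$ if and only if $f$ is sharp for $\bg$ relative to $\M$ and satisfies the upper Whitney condition for $\bg$ along $\M$.
\end{theorem}
\begin{proof}
On a fast track $f$ is sharp, and \eqref{eq:growth} makes \eqref{eq:quot} nonpositive for $|y|\le\delta$. This proves necessity.

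For sufficiency, Lemma~\ref{lem:ps}(i) provides $y_0,\dots,y_p\in C(0)$ and $\delta\in\,]0,\gamma/24[$ with $\max_i\ip{y_i,w}\ge7\delta|w|$ on $N$. By the definition of a regular subgradient,
\begin{equation}\label{eq:cone}
\Phi(u,w)\ge6\delta|w|-\delta|u|
\end{equation}
near $(0,0)$. If $u$ is small, $|s|\le4\delta$ and $|y|\le8\delta$, then $\Gamma(u,y)+s\in B(\bg,\gamma)$. We may thus combine Lemma~\ref{lem:coord} with the upper Whitney condition. For each $\eta\in\,]0,1[$ we obtain $R>0$ such that, on the set $\{|u|\le2R,\ |w|\le R\}$, the function $\Phi$ is defined, \eqref{eq:cone} holds, and
\begin{equation}\label{eq:W}
\begin{gathered}
\ip{y,w}-\Phi(u,w)\le\eta|w|\quad\text{whenever}\\
w\ne0,\quad|\Phi(u,w)|\le4\delta R,\quad(s,y)\in\hp\Phi(u,w),\quad|s|\le4\delta,\quad|y|\le8\delta .
\end{gathered}
\end{equation}

Suppose that $\M$ is not a fast track. By Proposition~\ref{pr:growth}, there is $(u_0,w_0)$ with
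\begin{equation}\label{eq:bad}
|u_0|\le R,\qquad0<a:=|w_0|\le R/2,\qquad\Phi(u_0,w_0)<\delta a .
\end{equation}
All these requirements are first-order conditions on definable data. We can therefore choose $R$, $u_0$ and $w_0$ as definable functions of $\eta$. We shall prove that
\begin{equation}\label{eq:exp}
R/a>2^{\delta/\eta}\quad\text{for every }\eta\in\,]0,1[,
\end{equation}
which contradicts polynomial boundedness.

Fix $\eta$ and set
\[
\theta=\frac{\log2}{\log(R/a)}\in\,]0,1],\qquad q(t)=4\delta t\,(t/R)^\theta\quad(0\le t\le R).
\]
Then $q(a)=2\delta a$, $q(t)\le4\delta t$ and $tq'(t)=(1+\theta)q(t)$, so that $0\le q'\le8\delta$. Consider the l.s.c.\ function
\[
G(u,w)=\Phi(u,w)-q(|w|)+\frac{2\delta}R|u-u_0|^2
\]
on the compact set $K=\{|u-u_0|\le R,\ |w|\le R\}$. On $K$ we have $|u|\le2R$, so \eqref{eq:cone} gives
\[
G(u,w)\ge2\delta\Bigl(|w|-R+\frac{|u-u_0|^2}R\Bigr).
\]
Thus $G\ge0$ on the boundary of $K$. Also $G(u,0)\ge0$, while $G(u_0,w_0)<-\delta a$ by \eqref{eq:bad}. Consequently $G$ attains its minimum at an interior point $(u,w)$ of $K$ with $t:=|w|>0$. At this point,
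\[
-2\delta R\le\Phi(u,w)<q(t)-\delta a\le4\delta R,
\]
and
\[
(s,y):=\Bigl(-\frac{4\delta}R(u-u_0),\ q'(t)\frac wt\Bigr)\in\hp\Phi(u,w).
\]
We have $|s|\le4\delta$ and $|y|\le8\delta$, so \eqref{eq:W} applies and yields
\[
\eta t\ge tq'(t)-\Phi(u,w)>\theta q(t)+\delta a .
\]
If $t\ge a$, then $q(t)\ge2\delta t$. If $t<a$, then $\delta a>\delta t\ge\theta\delta t$. In both cases $\eta>\theta\delta$, which is \eqref{eq:exp}.
\end{proof}

Recall that a $\C^1$ manifold $A$ satisfies \emph{Whitney's condition (b)} over a manifold $A_0$ at a point $\bar X\in A_0$ if
\[
\dist(X-Y,T_A(X))=o(|X-Y|)\quad\text{as }X\in A\text{ and }Y\in A_0\text{ tend to }\bar X .
\]
The set $\M$ is \emph{identifiable} for $\bg$ if $x\in\M$ whenever $g\in\partial f(x)$ and $(x,f(x),g)$ is sufficiently close to $(\bx,f(\bx),\bg)$.

\begin{corollary}\label{cor:whitney}
Suppose Assumption~\ref{as:3} holds. Suppose also that, near $(\bx,f(\bx))$, the graph of $f$ is a finite disjoint union of $\C^1$ manifolds, that one of them is the graph of $f|_\M$, and that the others satisfy condition (b) over it at $(\bx,f(\bx))$. Then statements (a), (b) and (c) of Theorem~\ref{th:generic} are equivalent at $\bx$ for $\bg$. When they hold, $\M$ is identifiable for $\bg$ and, if $k\ge2$, $f$ is prox-regular at $\bx$ for $\bg$.
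\end{corollary}
\begin{proof}
Let $x=\chi(u)+w\notin\M$, $g\in\hp f(x)\cap B(\bg,1)$ and $\Delta=f(x)-f(\pi(x))$. The vector $(g,-1)$ is a regular normal to the epigraph of $f$. It is therefore orthogonal to the tangent space at $(x,f(x))$ of the manifold containing that point. Condition (b) gives
\[
\ip{g,w}-\Delta=o(|w|+|\Delta|)\quad\text{as }(x,f(x))\to(\bx,f(\bx)).
\]
It follows that $\Delta=O(|w|)$, and then that the quotient \eqref{eq:quot} tends to $0$. Theorem~\ref{th:tame} gives the equivalence.

Now suppose \eqref{eq:growth} holds, with $\delta\le1$. If $|g-\bg|<\delta/2$, the quotient \eqref{eq:quot} is at most $-\delta/2$. So, for $(x,f(x))$ near $(\bx,f(\bx))$, such regular subgradients occur only at points $x=\chi(u)$ of $\M$. They have the form $\Gamma(u,y)$ with $|y|\le\delta/2$. By passing to limits, the same is true of limiting subgradients $g$ with $|g-\bg|<\delta/2$. These are then regular subgradients, because $B_N(0,\delta)\subset C(u)$. Thus $\M$ is identifiable. For $k\ge2$, prox-regularity reduces to prox-regularity along $\M$, which holds by Theorem~\ref{th:exact}.
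\end{proof}

The corollary is a variational counterpart of the normal pseudo-flatness of Whitney stratifications. That property was proved by Hironaka \cite{Hironaka} in the analytic case, and it can fail without polynomial boundedness \cite{TV}. The next example, in the spirit of the logarithmic examples discussed in \cite{TV}, shows that the same restriction is needed here.

\begin{example}\label{ex:2}
By Miller's theorem \cite{Miller}, an o-minimal structure on the real field that is not polynomially bounded defines the exponential function. It therefore defines the following function on $\R^2$. With $r=\sqrt{u^2+v^2}$, set $f=+\infty$ for $r>1/2$. For $r\le1/2$, set $f(u,0)=0$ and
\[
f(u,v)=|v|(2\sigma-1)^2,\qquad\sigma=\frac{\log r}{\log|v|}\in\,]0,1]\qquad(v\ne0).
\]
Let $\bx=0$ and $\M=\{v=0\}$. Differentiation gives $|v|\,|\nabla\sigma|\le2/\bigl|\log|v|\bigr|$, and hence
\begin{equation}\label{eq:grad}
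\nabla f(u,v)=\bigl(0,\ \sign(v)(2\sigma-1)^2\bigr)+O\Bigl(\frac1{\bigl|\log|v|\bigr|}\Bigr).
\end{equation}
Near a point $(u,0)$ with $u\ne0$ we have $\sigma\to0$, so $f=|v|(1+o(1))$. At the origin $f=|v|+o(r)$. Indeed $0\le f\le|v|$, and $\sigma\to1$ on each region $|v|\ge cr$ with $c>0$. Together with \eqref{eq:grad}, this shows that near the origin $f$ is Lipschitz and $\hp f=\partial f=\{0\}\times[-1,1]$ on $\M$. Thus $f$ is $\C^\infty$-partly smooth in the sense of Lewis.

For $x=(u,v)\notin\M$ and $x'\in\M$ near the origin, \eqref{eq:grad} also gives
\[
f(x')-f(x)-\ip{\nabla f(x),x'-x}=O\Bigl(\frac{|x'-x|}{\bigl|\log|v|\bigr|}\Bigr).
\]
So the upper Whitney condition holds, and the two smooth sheets of the graph satisfy condition (b) over $\M\times\{0\}$. However, $f$ vanishes on the two circles $|v|=r^2$ through the origin. Hence \eqref{eq:growth} fails for every $\bg$, and $\M$ is not a fast track.

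Theorem~\ref{th:tame} and Corollary~\ref{cor:whitney} are therefore valid in an o-minimal structure if and only if that structure is polynomially bounded. The function $f_2$ of Example~\ref{ex:1} shows that the Whitney conditions cannot be omitted, even for semialgebraic functions.
\end{example}

\end{document}
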